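\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\minimize}{minimize}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal Primal-Dual Splitting at Every Lifting Dimension:\\ A Factorization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov functions for primal-dual algorithms can be found automatically from interpolation inequalities among $\ell$ consecutive iterates. We determine exactly the best rate that these inequalities imply, for every $\ell$ and over all time-invariant algorithms that use $N$ pairs of matrix-vector products per gradient. The rate is attained by an explicit algorithm for minimizing $f(x)+h(Ax)$ with an arbitrary closed convex $h$, while the converse uses only equality constraints. Inequality and conic constraints therefore cost no more than equations, although polynomial preconditioning is unavailable for them. With a number of products per gradient proportional to the condition number of $A$, the algorithm matches the optimal rate of unconstrained minimization. We also find the smallest $\ell$ at which a Lyapunov function without function values can certify the optimal rate.
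\end{abstract}

\section{Introduction}

Primal-dual iterations go back to Arrow, Hurwicz, and Uzawa \cite{AHU}. In their modern proximal form \cite{CP,CKCH} they are a standard way to solve
\begin{equation}\label{eq:opt}
  \minimize_{x\in\real^n}\;\; f(x)+h(Ax)
\end{equation}
using only gradients of $f$, proximal steps on $h$, and products with $A$ and $A^\tp$. Indicator functions $h$ give the constraints $Ax=b$ and $Ax\le b$, as well as conic constraints.

Integral quadratic constraints \cite{LRP} and interpolation conditions \cite{THG} allow such iterations to be analyzed by computer. For equality constraints, Van Scoy, Simpson-Porco, and Lessard \cite{VSL} lift the iteration to a window of $\ell$ consecutive iterates, eliminate function values from the interpolation inequalities, and search for a quadratic Lyapunov function with a linear matrix inequality (LMI). They leave open how to optimize the algorithm for this analysis and how to treat more general splitting methods. Their construction also raises the question of how large $\ell$ must be.

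Without constraints, the design question has been answered for particular multipliers. Lessard and Seiler \cite{LS} showed that gradient descent is optimal under the sector inequality, and that the triple momentum method \cite{TM} is optimal under the weighted off-by-one inequality; see also \cite{SE}. Nevanlinna--Pick interpolation has been used to design algorithms for quadratics \cite{UPS} and, under the sector inequality, for equality constraints \cite{OGJ}. Our converse follows this function-theoretic line, and our algorithm is built from an energy balance, in the spirit of circuit-based design \cite{BPRS}.

\paragraph{Contributions:} We solve the joint design of the algorithm and its certificate for all condition numbers, all lifting dimensions $\ell$, and all numbers $N$ of products per gradient (Theorem~\ref{thm:main}). The solution has two main consequences.

First, the full effect of Chebyshev preconditioning can be obtained with a proximal step between successive products. This extends the optimal gradient and product complexities of equality-constrained minimization to every closed convex $h$, without logarithmic losses and with the sharp constant in the gradient count (Corollary~\ref{cor:rate}).

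Second, we find the exact cost of eliminating function values. At a fixed lifting dimension, the certified iteration count of every time-invariant algorithm grows linearly in the condition number of $f$, and we identify the lifting dimension at which the optimal rate is recovered (Corollary~\ref{cor:lift}). The main tool is a sharp inequality for the Wiener--Hopf factors of a lifted multiplier.

\section{Primal-dual iterations for composite convex optimization}\label{sec:setup}

We make the following assumptions on \eqref{eq:opt}.
\begin{enumerate}
\item[(i)] The function $f$ is $m$-strongly convex and has an $L$-Lipschitz gradient, where $0<m<L$. We write $f\in\F(m,L)$ and $\kappa=L/m$.
\item[(ii)] The matrix $A\in\real^{r\times n}$ satisfies $\smin^2I\preceq AA^\tp\preceq\smax^2I$, where $0<\smin<\smax$. We write $A\in\A(\smin,\smax)$ and $\kappa_A=\smax/\smin$.
\item[(iii)] The function $h$ is closed, proper, and convex, with conjugate $h^*$.
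\end{enumerate}
Since $A$ is onto, there is a unique pair $(x_\star,\lambda_\star)$ with $\nabla f(x_\star)=-A^\tp\lambda_\star$ and $\lambda_\star\in\partial h(Ax_\star)$.

An \emph{$N$-step algorithm} stores finitely many primal and dual vectors, initially zero, and repeats a fixed list of operations. Iteration $k$ evaluates $u_k=\nabla f(x_k)$ at a linear combination $x_k$ of the stored primal vectors. It then performs, in any fixed order, linear combinations, proximal steps on $h$ or $h^*$, at most $N$ products with $A$, and at most $N$ products with $A^\tp$. All coefficients are scalars, which may depend on $m,L,\smin,\smax$ but not on the instance or its dimension. The family analyzed in \cite{VSL} has $N=1$.

To describe what a lifted analysis can prove, we run the algorithm with arbitrary vectors $u_k$ in place of the gradients. Fix $A$, $h$, and a pair with $\lambda_\star\in\partial h(Ax_\star)$, and put $u_\star=-A^\tp\lambda_\star$. The run is \emph{$\ell$-consistent} if, for all large $k$, the pairs
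\[
  (x_k,u_k),\ \dots,\ (x_{k+\ell-1},u_{k+\ell-1}),\ (x_\star,u_\star)
\]
lie on the graph of the gradient of some function in $\F(m,L)$, which may depend on $k$. The algorithm \emph{has rate $\rho$ at level $\ell$} if $\|x_k-x_\star\|=O(\rho^k)$ on every $\ell$-consistent run. Any Lyapunov argument whose only information about $f$ consists of valid inequalities among these pairs proves a rate at level $\ell$, whether or not the Lyapunov function is quadratic.

The level $\ell=\infty$ is ordinary worst-case convergence from every reachable state. At this level we allow Hilbert spaces in place of $\real^n$ and $\real^r$, as is customary for dimension-free lower bounds.

For $\rho\in(0,1)$, define
\[
  R=\frac{1+\rho}{1-\rho},\qquad
  \Gamma=\sum_{j=0}^{\ell-1}\rho^{2j},\qquad
  \theta=\coth\bigl(N\artanh(1/\kappa_A)\bigr).
\]
A rate $\rho$ corresponds to about $\frac R2\log\frac1\varepsilon$ iterations for accuracy $\varepsilon$. We have $\theta=\kappa_A$ when $N=1$, and $1<\theta\le1+\kappa_A/N$ in general. We will show that the optimal rate is the smallest $\rho$ such that
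\begin{equation}\label{eq:cond}
  \kappa\;\le\;\min\left\{R\,\Gamma,\quad \frac{R^2}{\theta^2},\quad
  1+\Bigl(1-\frac1{R\,\Gamma}\Bigr)\frac{R^2-\theta^2}{\theta^2-1}\right\}.
\end{equation}
We denote it by $\rho_\star$, and the corresponding value of $R$ by $R_\star$. It exists because the right side is continuous, is less than one for small $\rho$, and tends to infinity as $\rho\to1$.

We now describe the algorithm. Let $\rho$ satisfy \eqref{eq:cond}. For a tuning parameter $\sigma\in(0,\smin]$, set
\[
  \eta=\artanh\frac{\sigma}{\smax},\qquad t=\frac{\coth N\eta}{R},\qquad
  \omega=\frac{L-m}{1-t^2},\qquad \beta=\frac{1-\kappa t^2}{1-t^2},\qquad
  g=\frac{\omega}{mR}+\beta R.
\]
We choose $\sigma$ so that
\begin{equation}\label{eq:tune}
  \kappa t^2\le1\qquad\text{and}\qquad 1/\Gamma\le g\le\Gamma.
\end{equation}
To see that this is possible, note that $t$ increases continuously without bound as $\sigma$ decreases to zero. At $\sigma=\smin$, the last two bounds in \eqref{eq:cond} give
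\[
  t=\frac\theta R\le\frac1{\sqrt\kappa},\qquad
  g=R-\frac{R(\kappa-1)(\theta^2-1)}{R^2-\theta^2}\ge\frac1\Gamma.
\]
At $t=1/\sqrt\kappa$, the first bound gives $g=\kappa/R\le\Gamma$. Some value in between therefore satisfies \eqref{eq:tune}.

Put $g_1=\max\{g,1\}$, $g_2=g_1/g$, and $\gamma=t\sigma\smax/m$. With $\varphi_j=\artanh t+(N-2j)\eta$, define
\[
  \alpha_j=\frac tm(\tanh\varphi_{j-1}-\tanh\varphi_j)>0,\qquad
  a_j=\sinh(\varphi_j+\eta),\qquad c_j=\cosh(\varphi_j+\eta).
\]
We also use the positive semidefinite matrices $W_-=AA^\tp-\sigma^2I$ and $W_+=\smax^2I-AA^\tp$, and the transformed samples
\begin{equation}\label{eq:yv}
  y_k=Lx_k-u_k,\qquad v_k=u_k-mx_k.
\end{equation}
The algorithm stores $z,o\in\real^n$ and $p,q\in\real^r$. Iteration $k$ performs the gradient step
\begin{subequations}\label{eq:alg}
\begin{align}
  x_k&=x_{k-1}+\frac1{g_1(L-m)}\Bigl(\frac{2\rho\omega}{1+\rho}\,z+\frac{2\rho\beta}{1-\rho}\,o-y_{k-1}-g\,v_{k-1}\Bigr),\label{eq:query}\\
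  u_k&=\nabla f(x_k),\qquad V_k=v_{k-1}+g_2(v_k-v_{k-1}),\\
  (z,o,p,q)&\leftarrow\bigl(\rho z-\tfrac{1-\rho}mV_k,\;\;(1+\rho)V_k-\rho o,\;\;\rho p,\;\;\rho q\bigr),\label{eq:outer}
\end{align}
followed, for $j=1,\dots,N$, by the dual steps
\begin{align}
  \lambda&\leftarrow\prox_{h^*/\gamma}\bigl((Az-a_jW_-p+c_jW_+q)/\gamma\bigr),\label{eq:prox}\\
  (z,p,q)&\leftarrow\bigl(z-\alpha_jA^\tp\lambda,\;\;p+\alpha_ja_j\lambda,\;\;\alpha_jc_j\lambda-q\bigr).\label{eq:inner}
\end{align}
\end{subequations}
If $A^\tp p$ and $A^\tp q$ are stored and updated from $A^\tp\lambda$, each dual step needs one product with $A$ and one with $A^\tp$. Thus \eqref{eq:alg} is an $N$-step algorithm. Its memory does not depend on $N$ or $\ell$.

\subsection{Literature on known rates}\label{sec:lit}

We quote complexities as coefficients of $\log(1/\varepsilon)$. For equality constraints, the primal-dual gradient method needs $O(\kappa\kappa_A^2)$ iterations \cite{AS}, and the method synthesized in \cite{OGJ} needs $O(\kappa+\kappa_A^2/N)$. Building on \cite{Scaman}, Salim et al.\ \cite{Salim} obtain $O(\sqrt\kappa)$ gradients and $O(\sqrt\kappa\,\kappa_A)$ products, and show that both orders are optimal for linear-span methods. They replace $A^\tp A$ by a Chebyshev polynomial in $A^\tp A$. This preserves the solutions of a system of equations, but not those of a system of inequalities.

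For general $h$, inexact proximal schemes reach the order $\sqrt\kappa\,\kappa_A$ up to logarithmic factors \cite{ZCZW}. Accelerated single-loop methods are given in \cite{CSR,LG}, the latter with optimal iteration order. A single-loop method uses as many gradients as products, so it cannot reach $O(\sqrt\kappa)$ gradients uniformly in $\kappa_A$. Separate optimal counts are known for saddle-point problems with a smooth dual term \cite{BGK}.

Without constraints, the best rate of any deterministic method is $1-1/\sqrt\kappa$ \cite{TM,DT}, and this rate extends to \eqref{eq:opt} with $A=I$ \cite{ProxTM}.

\section{Exact convergence analysis}\label{sec:analysis}

A set of pairs $(y_i,v_i)$ is \emph{cyclically monotone} if $\sum_e\ip{v_{i_e}}{y_{i_e}-y_{i_{e+1}}}\ge0$ around every finite cycle of indices. This property is symmetric in $y$ and $v$ and invariant under translation. We use the following form of the interpolation theorem \cite{Rock,THG}: pairs $(x_i,u_i)$ lie on the graph of the gradient of a function in $\F(m,L)$ if and only if the pairs \eqref{eq:yv} are cyclically monotone. Indeed, $f\in\F(m,L)$ exactly when $(L-m)(f-\frac m2\|\cdot\|^2)^*-\frac12\|\cdot\|^2$ is convex and $f-\frac m2\|\cdot\|^2$ is closed and convex, and the subdifferential of the first function maps $v$ to $y$. Rockafellar's theorem therefore gives the statement for arbitrary index sets and in Hilbert spaces.

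\subsection{Lifted dynamics}

We lift the gradient samples through the two filtered signals
\[
  Y_k=y_{k-1}+g_1(y_k-y_{k-1}),\qquad V_k=v_{k-1}+g_2(v_k-v_{k-1}).
\]
At the solution, the stored vectors cycle through fixed values. Let $(y_\star,v_\star)$ be the transform of $(x_\star,u_\star)$, and put $e_j=(t/m)\tanh\varphi_j$ and $d_j=(t/m)\sinh\eta/\cosh\varphi_j$. The steady state after the gradient step and $j$ dual steps is
\begin{equation}\label{eq:steady}
  z=x_\star+e_jA^\tp\lambda_\star,\qquad o=v_\star,\qquad
  p=d_j\coth\eta\;\lambda_\star,\qquad q=d_j\lambda_\star.
\end{equation}
A tilde denotes the deviation from the steady state at the same stage. Define the energy
\[
  E=m\omega\bigl(\|\tilde z\|^2+\ip{\tilde p}{W_-\tilde p}+\ip{\tilde q}{W_+\tilde q}\bigr)+\beta\|\tilde o\|^2,
\]
and let $E_k$ be its value at the end of iteration $k$. Every term is nonnegative by \eqref{eq:tune}. The following three propositions are proved in the appendix.

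\begin{proposition}[Energy balance]\label{prop:energy}
For arbitrary inputs $u_k$, after the gradient step of iteration $k$ and after each of its dual steps,
\[
  E\le\rho^2E_{k-1}-(1-\rho^2)\ip{\tilde V_k}{\tilde Y_k}.
\]
Moreover, if $(z,o)$ and $(z^+,o^+)$ are the values before and after \eqref{eq:outer}, then
\begin{equation}\label{eq:Y}
  \tilde Y_k=\frac\omega{1+\rho}(\tilde z^++\rho\tilde z)-\frac\beta{1-\rho}(\tilde o^+-\rho\tilde o).
\end{equation}
\end{proposition}

\subsection{Multipliers}

\paragraph{Objective function.}
For finite $\ell$, a cycle among $\ell$ consecutive samples and the solution gives an inequality
\begin{equation}\label{eq:cycle}
  \sum_{i,j=0}^{\ell-1}D_{ij}\ip{\tilde v_{k+i}}{\tilde y_{k+j}}\ge0.
\end{equation}
We call $D$ a \emph{cycle matrix}. There are finitely many of them, and each is \emph{doubly hyperdominant} \cite{WB}: its off-diagonal entries are nonpositive and its row and column sums are nonnegative.\footnote{The objective multipliers of \cite{VSL} are to be read as in their derivation, as nonnegative combinations of interpolation inequalities. Proposition~1 there omits the resulting bound on the skew-symmetric part. Without that bound, taking $\ell=3$ and a zero symmetric part would force any three points on the graph of a scalar gradient to be collinear.} The \emph{symbol} of $D$ is the Laurent polynomial
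\[
  M_D(\xi)=\sum_{i,j}D_{ij}\,\rho^{i+j}\xi^{i-j}.
\]
The next result says that the lifted inequalities supply every gain $g\in[1/\Gamma,\Gamma]$ and no other.

\begin{proposition}[Objective multipliers]\label{prop:obj}\leavevmode
\begin{enumerate}
\item[(a)] Let $1/\Gamma\le g\le\Gamma$. On every $\ell$-consistent run there are $H_k\ge0$ with $H_k\le\rho^2H_{k-1}+\ip{\tilde V_k}{\tilde Y_k}$ for all large $k$. For finite $\ell$, $H_k$ is a fixed quadratic form in the last $\ell-1$ samples.
\item[(b)] Let $D$ be an $\ell\times\ell$ doubly hyperdominant matrix with $M_D\ne0$. Then
\begin{equation}\label{eq:WH}
  M_D(\xi)=c\,\bigl(1-\chi_+(\xi)\bigr)\bigl(1-\chi_-(1/\xi)\bigr),
\end{equation}
where $c>0$ and $\chi_\pm$ are polynomials with nonnegative coefficients, $\chi_\pm(0)=0$, and $\chi_\pm(1)<1$. These factors satisfy
\[
  \frac1\Gamma\le\frac{1-\chi_-(\rho)}{1-\chi_+(\rho)}\le\Gamma.
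\]
\end{enumerate}
\end{proposition}

\paragraph{Constraint matrix.}
The eigenvalues $s$ of $A^\tp A$ lie in $\mathcal S=\{0\}\cup[\smin^2,\smax^2]$. We call a series $\sum_{k\ge0}\Phi_k(s)\xi^k$ \emph{admissible} if each $\Phi_k$ is a real polynomial of degree at most $Nk$. Admissible series are closed under sums and products, and under inversion when the constant term is nonzero. The degree bound limits how differently an algorithm can treat the null space and the row space of $A$.

\begin{proposition}[Constraint interpolation]\label{prop:con}
Let $\Phi(\xi,s)$ be admissible with constant term $g$. Suppose that for each $s\in\mathcal S$ it converges and has positive real part on $|\xi|<1$. If $\Phi(\rho,0)=\kappa$ and $\Phi(\rho,s)=1$ for all $s\in[\smin^2,\smax^2]$, then $R>\theta$ and
\[
  \kappa\le\min\left\{Rg,\quad\frac{R^2}{\theta^2},\quad1+\Bigl(1-\frac gR\Bigr)\frac{R^2-\theta^2}{\theta^2-1}\right\}.
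\]
\end{proposition}

\subsection{Optimal rate}

\begin{theorem}[Optimal rate]\label{thm:main}
Let $N\in\{1,2,\dots\}$ and $\ell\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] If $\rho$ satisfies \eqref{eq:cond}, then \eqref{eq:alg} has rate $\rho$ at level $\ell$, for all $A\in\A(\smin,\smax)$ and all closed proper convex $h$. Its dual iterates converge at the same rate.
\item[(b)] No $N$-step algorithm has a rate smaller than $\rho_\star$ at level $\ell$, even when restricted to the constraint $Ax=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Propositions~\ref{prop:energy} and \ref{prop:obj}(a), the Lyapunov function $E_k+(1-\rho^2)H_k$ contracts by the factor $\rho^2$ for all large $k$, and $E=O(\rho^{2k})$ at every stage of iteration $k$. Hence $\tilde z$ and $\beta\tilde o$ are $O(\rho^k)$ at every stage. Then \eqref{eq:outer} gives $\tilde V_k=O(\rho^k)$, \eqref{eq:Y} gives $\tilde Y_k=O(\rho^k)$, and \eqref{eq:inner} gives $A^\tp\tilde\lambda=O(\rho^k)$, so that $\tilde\lambda=O(\rho^k)$. Next,
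\[
  \tilde y_k=(1-1/g_1)\tilde y_{k-1}+\tilde Y_k/g_1,\qquad 0\le1-1/g_1\le1-1/\Gamma\le\rho^2<\rho.
\]
Thus $\tilde y_k=O(\rho^k)$, and likewise $\tilde v_k=O(\rho^k)$. The claim follows from $(L-m)\tilde x_k=\tilde y_k+\tilde v_k$.

(b) Suppose that an $N$-step algorithm has rate $\rho_0<1$ at level $\ell$ for the constraint $Ax=0$. It suffices to prove \eqref{eq:cond} for every $\rho\in(\rho_0,1)$.

\emph{Step 1: the transfer function.} All proximal steps are now linear. After replacing each dual vector $\lambda$ by $A^\tp\lambda$, the algorithm acts on the eigenspace of $A^\tp A$ with eigenvalue $s$ as a linear system whose matrices are polynomial in $s$. Let $G(\zeta,s)$ be its transfer function from $u$ to $x$, where $\zeta$ is the unit delay. A path from $u_0$ to $x_k$ meets at most $Nk$ products with $A$, so $G$ is admissible, and $G(0,s)=0$. Any sequence $v$ can be produced by the input $u_k=v_k+mx_k$, and then
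\[
  y=-Zv,\qquad Z=\frac{1-LG}{1-mG}.
\]
The series $Z$ is admissible and rational, with $Z(0,s)=1$.

An impulse in $v$ gives a run that is eventually consistent with $f=\frac m2\|x\|^2$. Hence $Z(\cdot,s)$ is analytic on $|\zeta|<1/\rho_0$ for each $s\in\mathcal S$. A constant $v=d$ is the run on $f=\frac m2\|x\|^2+\ip dx$. For this function, $y_\star=-\kappa d$ if $d$ is in the null space of $A$, and $y_\star=-d$ if $d$ is in the row space. Therefore
\begin{equation}\label{eq:dc}
  Z(1,0)=\kappa,\qquad Z(1,s)=1\quad\text{for }s\in[\smin^2,\smax^2].
\end{equation}

Write $Z=P/Q$ with coprime polynomials in $(\zeta,s)$. Since $Q$ divides a determinant that equals one at $\zeta=0$, we may take $Q(0,s)=1$. The two polynomials have finitely many common zeros, so $Q(\cdot,s)$ has no zero in $|\zeta|<1/\rho_0$ for all but finitely many $s\in[\smin^2,\smax^2]$. By Hurwitz's theorem, this holds on the whole interval. At the isolated point $s=0$ we replace $P(\cdot,0)/Q(\cdot,0)$ by its reduced form. Then $Z$ and $1/Q$ are continuous on $\{|\zeta|\le1/\rho\}\times\mathcal S$.

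\emph{Step 2: a multiplier exists.} We use a separation argument of the kind familiar from exactness results for multiplier tests \cite{KS}. Let $\mathcal K=\{|\xi|=1\}\times\mathcal S$. Suppose that a probability measure $\nu$ on $\mathcal K$ satisfies
\begin{equation}\label{eq:measure}
  \int\operatorname{Re}\bigl(M_D(\xi)Z(\xi/\rho,s)\bigr)\,d\nu\le0
\end{equation}
for all cycle matrices of finite size at most $\ell$. For finite $\ell$, Carath\'eodory's theorem lets us take $\nu$ finitely supported.

Regard $L^2(\nu;\mathbb C)$ as a real space. Let $A$ multiply by $\sqrt s$ and restrict to $\{s>0\}$, adding an idle constrained coordinate if that set is null. Drive the algorithm with the sequence $v$ obtained by applying the filter $Q(\cdot,s)$ to $\rho^k\xi^{-k}/Q(\xi/\rho,s)$, $k\ge0$. Since $P$ and $Q$ are polynomials, for all large $k$ we have
\[
  v_k=\rho^k\xi^{-k},\qquad y_k=-Z(\xi/\rho,s)\,v_k.
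\]
Take $x_\star=0$ and $\lambda_\star=0$. The left side of \eqref{eq:cycle} is $-\rho^{2k}$ times the integral in \eqref{eq:measure}, so the run is $\ell$-consistent. But consistency gives $(L-m)\|x_k\|\ge\|v_k\|=\rho^k$, which contradicts the rate $\rho_0$.

Hence no such $\nu$ exists. If $\ell=\infty$, weak compactness of the probability measures on $\mathcal K$ shows that the cycle matrices of some finite size already exclude every $\nu$. Replacing $\ell$ by this size only decreases $\Gamma$, so we may assume that $\ell$ is finite. The compact convex hull of the vectors $\bigl(\operatorname{Re}(M_DZ)\bigr)_D$, indexed by the cycle matrices, then misses the nonpositive orthant. Strict separation gives a nonnegative combination $D$ of cycle matrices with
\[
  \operatorname{Re}\bigl(M_D(\xi)Z(\xi/\rho,s)\bigr)>0\quad\text{on }\mathcal K.
\]

\emph{Step 3: factorization.} Factor $M_D$ as in \eqref{eq:WH}, and set
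\[
  g=\frac{1-\chi_-(\rho)}{1-\chi_+(\rho)},\qquad
  \Phi(\xi,s)=g\,\frac{1-\chi_+(\xi)}{1-\chi_-(\xi)}\,Z(\xi/\rho,s).
\]
This series is admissible with constant term $g$, and it is analytic on the closed unit disk for $s\in\mathcal S$. On the unit circle, $\Phi=gM_DZ/(c\,|1-\chi_-|^2)$ has positive real part, so the same is true inside. By \eqref{eq:dc}, Proposition~\ref{prop:con} applies. Combining it with the bounds $1/\Gamma\le g\le\Gamma$ of Proposition~\ref{prop:obj}(b) gives \eqref{eq:cond}.
\end{proof}

\section{Results}\label{sec:results}

We first take $\ell=\infty$, which gives rates for problem \eqref{eq:opt} itself.

\begin{corollary}[General convex constraints]\label{cor:rate}
If $\kappa\ge4$ and $\ell=\infty$, then
\[
  \rho_\star=\max\left\{1-\frac1{\sqrt\kappa},\;\;\frac{\sqrt\kappa\,\theta-1}{\sqrt\kappa\,\theta+1}\right\}.
\]
In particular, with $N=\lceil\kappa_A\rceil$, algorithm \eqref{eq:alg} solves \eqref{eq:opt} at the rate $1-1/\sqrt\kappa$ for every $h$.
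\end{corollary}

\begin{proof}
Here $R\Gamma=(1-\rho)^{-2}=(R+1)^2/4$, so the first two bounds in \eqref{eq:cond} give the two terms. The second bound implies the third whenever $R\Gamma\ge\theta^2$, and this holds because $R\Gamma\ge R^2/4\ge\kappa\theta^2/4$. The first term is the larger when $\theta\le2-1/\sqrt\kappa$. For $N\ge\kappa_A$ we have $\theta\le\coth1<3/2$.
\end{proof}

To leading order as $\varepsilon\to0$, this choice uses at most $\sqrt\kappa\log(1/\varepsilon)$ gradients and $\lceil\kappa_A\rceil\sqrt\kappa\log(1/\varepsilon)$ dual steps. By the lower bounds in Section~\ref{sec:lit}, no deterministic method has a better rate per gradient \cite{DT}, and no linear-span method has a better order of products \cite{Salim}.

At the other extreme, take $N=1$, $\kappa\ge4$, and $\kappa_A\ge2$. The rate is then $(\sqrt\kappa\kappa_A-1)/(\sqrt\kappa\kappa_A+1)$. This is the rate of Chebyshev iteration on the dual of an equality-constrained quadratic program. It is attained here for nonquadratic $f$ and arbitrary $h$, with one call to each oracle per iteration.

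We next consider finite lifting dimensions.

\begin{corollary}[Lifting dimension]\label{cor:lift}
For all $N$ and $\ell$,
\[
  \max\Bigl\{\frac\kappa\ell,\;\sqrt\kappa\,\theta\Bigr\}\le R_\star\le\frac\kappa\ell+2\sqrt\kappa\,\theta.
\]
The rate $\rho_c=(\sqrt\kappa\theta-1)/(\sqrt\kappa\theta+1)$ is attained at level $\ell$ if and only if
\[
  \sum_{j=0}^{\ell-1}\rho_c^{2j}\ge\max\Bigl\{\frac{\sqrt\kappa}\theta,\;\frac\theta{\sqrt\kappa}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:cond} and $\Gamma\le\ell$. Now take $R=\kappa/\ell+2\sqrt\kappa\theta$. We have $1/\Gamma=1-\rho^2+\rho^{2\ell}/\Gamma\le4/R+1/\ell$, so $\kappa/\Gamma\le R$. Also $R\ge\sqrt\kappa\theta+1$, which gives the second bound in \eqref{eq:cond} and
\[
  (1-1/R)(R^2-\theta^2)\ge(R-1)^2-\theta^2\ge(\kappa-1)\theta^2.
\]
The third bound follows. Finally, at $R=\sqrt\kappa\theta$ the first and third bounds read $R\Gamma\ge\kappa$ and $R\Gamma\ge\theta^2$.
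\end{proof}

For single-loop methods, a lifting dimension of order $1+\sqrt\kappa/\kappa_A$ is thus necessary and sufficient to certify the optimal order without function values. For example, let $\kappa=10^4$, $\kappa_A=4$, and $N=1$. Rounded to integers, $R_\star$ equals $10000$, $5002$, and $1018$ at $\ell=1$, $2$, and $10$. It first reaches its final value of $400$ at $\ell=29$.

As $N\to\infty$, only the first bound in \eqref{eq:cond} remains active, and the optimal rate solves
\[
  \kappa(1-\rho)^2=1-\rho^{2\ell}.
\]
The cases $\ell=1$ and $\ell=\infty$ give the gradient descent and triple momentum rates of \cite{LS}. The equation gives every level between them.

The experiments in \cite{VSL} use $\kappa=2$ and compare with the bound of \cite{AS}. At $\kappa_A=10$ that bound is $\rho\approx0.9975$. Theorem~\ref{thm:main} gives $\rho_\star\approx0.870$ already for $N=\ell=1$.

\section{Conclusion}

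We determined the optimal rate of time-invariant primal-dual splitting for every lifting dimension and every number of matrix-vector products per gradient. One explicit algorithm attains this rate for all closed convex $h$, and at finite levels its Lyapunov function is quadratic. The proof uses only monotonicity of $\partial h^*$, so it also applies when the proximal step is the resolvent of a maximal monotone operator. The converse is restricted to time-invariant algorithms. It remains open what a fixed lifting dimension can certify for time-varying algorithms, which may revisit old query points and so keep them inside the window.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{1pt}
\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{CP} A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
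\bibitem{CKCH} L.~Condat, D.~Kitahara, A.~Contreras, and A.~Hirabayashi, ``Proximal splitting algorithms for convex optimization: A tour of recent advances, with new twists,'' \emph{SIAM Rev.}, vol.~65, 2023.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.
\bibitem{VSL} B.~Van Scoy, J.~W. Simpson-Porco, and L.~Lessard, ``Automated Lyapunov analysis of primal-dual optimization algorithms: An interpolation approach,'' in \emph{IEEE Conf. Decision and Control}, 2023. arXiv:2309.11365.
\bibitem{LS} L.~Lessard and P.~Seiler, ``Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate,'' in \emph{American Control Conf.}, 2020. arXiv:1904.09046.
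\bibitem{TM} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.
\bibitem{SE} C.~Scherer and C.~Ebenbauer, ``Convex synthesis of accelerated gradient algorithms,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.
\bibitem{UPS} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' \emph{Automatica}, vol.~155, 2023.
\bibitem{OGJ} I.~K. Ozaslan, T.~T. Georgiou, and M.~R. Jovanovi\'c, ``Automated algorithm design via Nevanlinna--Pick interpolation,'' arXiv:2509.21416, 2025.
\bibitem{BPRS} S.~Boyd, T.~Parshakova, E.~K. Ryu, and J.~J. Suh, ``Optimization algorithm design via electric circuits,'' in \emph{NeurIPS}, 2024.
\bibitem{AS} S.~A. Alghunaim and A.~H. Sayed, ``Linear convergence of primal-dual gradient methods and their performance in distributed optimization,'' \emph{Automatica}, vol.~117, 2020.
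\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{Salim} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' in \emph{AISTATS}, 2022. arXiv:2102.11079.
\bibitem{ZCZW} Z.~Zhu, F.~Chen, J.~Zhang, and Z.~Wen, ``On the optimal lower and upper complexity bounds for a class of composite optimization problems,'' arXiv preprint, 2023.
\bibitem{CSR} L.~Condat, A.~Sadiev, and P.~Richt\'arik, ``A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization,'' arXiv:2604.09245, 2026.
\bibitem{LG} M.~Li and P.~Grigas, ``Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling,'' arXiv:2602.23727, 2026.
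\bibitem{BGK} E.~Borodich, A.~Gasnikov, and D.~Kovalev, ``On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms,'' in \emph{ICML}, 2025.
\bibitem{DT} Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, vol.~68, 2022.
\bibitem{ProxTM} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor, ``An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit,'' arXiv preprint, 2026.
\bibitem{Rock} R.~T. Rockafellar, ``Characterization of the subdifferentials of convex functions,'' \emph{Pacific J. Math.}, vol.~17, 1966.
\bibitem{WB} J.~C. Willems and R.~W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.
\bibitem{KS} A.~Kharitenko and C.~W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv preprint, 2022.
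\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.
\end{thebibliography}
}

\appendix

\section{Proof of Proposition~\ref{prop:energy}}

Since $\varphi_{j-1}=\varphi_j+2\eta$ and $\sigma=\smax\tanh\eta$, the addition formulas give $\alpha_j=(t/m)\sinh2\eta/(\cosh\varphi_{j-1}\cosh\varphi_j)$ and
\begin{gather}
  \alpha_ja_j=(d_j-d_{j-1})\coth\eta,\qquad \alpha_jc_j=d_j+d_{j-1},\label{eq:id1}\\
  d_{j-1}(a_j\coth\eta+c_j)=e_{j-1},\qquad d_{j-1}(a_j\sigma^2\coth\eta+c_j\smax^2)=\gamma,\label{eq:id2}\\
  \alpha_j(c_j^2\smax^2-a_j^2\sigma^2)=2\gamma.\label{eq:id3}
\end{gather}
From $t\tanh N\eta=1/R$ we obtain $\rho=\cosh\varphi_N/\cosh\varphi_0$, and hence
\begin{equation}\label{eq:id4}
  d_0=\rho d_N,\qquad e_0-\rho e_N=\frac{1-\rho}m,\qquad e_0+\rho e_N=\frac{t^2(1+\rho)}m.
\end{equation}

Step \eqref{eq:prox} is equivalent to
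\[
  w:=Az-a_jW_-p+c_jW_+q-\gamma\lambda\in\partial h^*(\lambda).
\]
Because $gg_2=g_1$ and $y_k+v_k=(L-m)x_k$, step \eqref{eq:query} is equivalent to
\[
  Y_k+gV_k=\frac{2\rho\omega}{1+\rho}z+\frac{2\rho\beta}{1-\rho}o.
\]
By \eqref{eq:outer} and the definition of $g$, this is \eqref{eq:Y} without tildes.

We check that \eqref{eq:steady} solves these linear equations. In dual step $j$ with $\lambda=\lambda_\star$, \eqref{eq:id2} gives $w=Ax_\star$. By \eqref{eq:id1} and $\alpha_j=e_{j-1}-e_j$, the update \eqref{eq:inner} takes stage $j-1$ to stage $j$. With $V_k=v_\star=-mx_\star-A^\tp\lambda_\star$, \eqref{eq:id4} shows that \eqref{eq:outer} takes stage $N$ to stage $0$. It also shows that the right side of \eqref{eq:Y}, without tildes, equals
\[
  \omega\Bigl(x_\star+\frac{t^2}mA^\tp\lambda_\star\Bigr)-\beta v_\star
  =(L-m)x_\star-\Bigl(\frac{\omega t^2}m+\beta\Bigr)v_\star=y_\star,
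\]
since $\omega t^2/m+\beta=1$. The deviations therefore obey the same linear equations, which proves \eqref{eq:Y}.

Across the gradient step,
\[
  \|\tilde z^+\|^2-\rho^2\|\tilde z\|^2=-\tfrac{1-\rho}m\ip{\tilde V_k}{\tilde z^++\rho\tilde z},\qquad
  \|\tilde o^+\|^2-\rho^2\|\tilde o\|^2=(1+\rho)\ip{\tilde V_k}{\tilde o^+-\rho\tilde o}.
\]
The other two terms of $E$ are multiplied by $\rho^2$. By \eqref{eq:Y}, the new energy is $\rho^2E_{k-1}-(1-\rho^2)\ip{\tilde V_k}{\tilde Y_k}$.

Across dual step $j$, the quantity $E/(m\omega)$ changes by
\[
  -2\alpha_j\ip{\tilde\lambda}{A\tilde z-a_jW_-\tilde p+c_jW_+\tilde q}
  +\alpha_j^2\ip{\tilde\lambda}{(AA^\tp+a_j^2W_-+c_j^2W_+)\tilde\lambda}.
\]
As $1+a_j^2=c_j^2$, the last matrix is $(c_j^2\smax^2-a_j^2\sigma^2)I$. By \eqref{eq:id3}, the change equals $-2\alpha_j\ip{\lambda-\lambda_\star}{w-Ax_\star}$, which is nonpositive because $\partial h^*$ is monotone.\qed

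\section{Proof of Proposition~\ref{prop:obj}}

(a) We drop the tildes. By the symmetry between $y$ and $v$, we may assume that $g\ge1$. Put
\[
  \delta_k=\ip{v_k}{y_k-y_{k-1}},\qquad C_k^1=\ip{v_k}{y_k},\qquad C_k^{j+1}=\delta_k+C_{k-1}^j.
\]
Then $\ip{V_k}{Y_k}=C_k^1+(g-1)\delta_k$. The number $C_k^j$ is the sum around the cycle $k,k-1,\dots,k-j+1,\star$. It is therefore nonnegative when $j\le\ell$ and these samples lie in the consistent part of the run.

For finite $\ell$, the sum $S_k=\sum_{j=1}^{\ell-1}\rho^{2j-2}C_k^j$ satisfies
\[
  S_k+\rho^{2\ell-2}C_k^\ell=\rho^2S_{k-1}+C_k^1+(\Gamma-1)\delta_k.
\]
Take $H_k=\frac{g-1}{\Gamma-1}S_k$, or $H_k=0$ if $g=1$. The claim follows because the factor lies in $[0,1]$ and $C_k^1,C_k^\ell\ge0$.

For $\ell=\infty$ the claim is the weighted off-by-one inequality of \cite{LRP}. To see it directly, let $S_k\ge0$ be the minimum of $C_k^j$ over the cycles in the consistent part of the run. Then $S_k\le C_k^1$ and $S_k\le\delta_k+S_{k-1}$, so
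\[
  gS_k\le\ip{V_k}{Y_k}+(g-1)S_{k-1}.
\]
Since $g\le\Gamma$ means $g-1\le\rho^2g$, we may take $H_k=gS_k$.

(b) Write $M=M_D$, and let $T\ge0$ be the sum of the entries of $D$. The numbers
\[
  M(\rho)=\sum_i\rho^{2i}\sum_jD_{ij},\qquad M(1/\rho)=\sum_j\rho^{2j}\sum_iD_{ij}
\]
both lie in $[\rho^{2\ell-2}T,T]$. In particular,
\begin{equation}\label{eq:ends}
  M(1/\rho)\ge\rho^{2\ell-2}M(\rho).
\end{equation}
All nonconstant coefficients of $M$ are nonpositive, so $M(e^x)$ is constant or strictly concave in $x$. It is nonnegative at $x=\pm\log\rho$ and is not identically zero, so $M(1)>0$.

Hence $M$ is a positive multiple of $1-\mu$, where $\mu$ has nonnegative coefficients and $\mu(1)<1$. View $\mu$ as the generating function of one step of a killed random walk on the integers, with steps of length at most $\ell-1$. The Wiener--Hopf factorization \cite[Section~XVIII.3]{Feller} states that $1-\mu(\xi)$ is a positive multiple of $(1-\chi_+(\xi))(1-\chi_-(1/\xi))$, where $\chi_\pm$ are the generating functions of the absolute heights of the first strict ascending and descending ladder points. These heights lie in $\{1,\dots,\ell-1\}$, and their distributions are defective. This proves \eqref{eq:WH}, and the range of the heights gives
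\[
  \chi_+(1/\rho)\ge\rho^{-2}\chi_+(\rho),\qquad \rho^{2\ell-2}\chi_-(1/\rho)\le\chi_-(\rho).
\]
Put $\pi_\pm=1-\chi_\pm(\rho)\in(0,1]$. Substituting \eqref{eq:WH} and these two bounds into \eqref{eq:ends} yields
\[
  \Bigl(1-\frac{1-\pi_+}{\rho^2}\Bigr)\pi_-\ge\pi_+\bigl(\rho^{2\ell-2}-1+\pi_-\bigr).
\]
Rearranging,
\[
  \frac{\pi_-}{\pi_+}\le\pi_-+\frac{\rho^2-\rho^{2\ell}}{1-\rho^2}\le\Gamma.
\]
Transposing $D$ exchanges the two factors and gives $\pi_+/\pi_-\le\Gamma$.\qed

\section{Proof of Proposition~\ref{prop:con}}

The series
\[
  X(\xi,s)=\frac{\Phi(\xi,s)-1}{\Phi(\xi,s)+1}\cdot\frac{1-\rho\xi}{\rho-\xi}=\sum_{k\ge0}X_k(s)\xi^k
\]
is admissible. For $s\in[\smin^2,\smax^2]$, Schwarz's lemma gives $|X|\le1$ on the unit disk, and so $|X_k(s)|\le1$.

We transfer this bound to $s=0$ by the Bernstein--Walsh argument. Let
\[
  s(\zeta)=\frac{\smax^2+\smin^2}2-\frac{\smax^2-\smin^2}4\Bigl(\zeta+\frac1\zeta\Bigr),\qquad
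  \tau=\frac{\kappa_A-1}{\kappa_A+1}.
\]
Then $s(\cdot)$ maps the unit circle onto $[\smin^2,\smax^2]$, $s(\tau)=0$, and $\theta=(1+\tau^N)/(1-\tau^N)$. Each $\zeta^{Nk}X_k(s(\zeta))$ is a polynomial in $\zeta$ that is bounded by one on the unit circle. For fixed $|\xi|<1$, the series $\sum_k\zeta^{Nk}X_k(s(\zeta))\xi^k$ thus converges uniformly on $|\zeta|\le1$. On $|\zeta|=1$ it equals $X(\zeta^N\xi,s(\zeta))$, whose modulus is at most one. The maximum principle at $\zeta=\tau$ gives
\[
  |X(\xi,0)|\le1\qquad\text{for }|\xi|<\tau^N.
\]
Since $\Phi(\rho,0)=\kappa\ne1$, the function $X(\cdot,0)$ has a pole at $\rho$. Hence $\rho>\tau^N$, that is, $R>\theta$. Letting $\xi$ increase to $\tau^N$, we obtain
\begin{equation}\label{eq:mid}
  \Phi(\tau^N,0)\le R/\theta.
\end{equation}

By the Herglotz representation, $\operatorname{Re}\Phi(\cdot,0)$ is the Poisson integral of a positive measure $\nu$ on the circle. For real $\xi\in(-1,1)$, put $b=\bigl((1+\xi)/(1-\xi)\bigr)^2$. In this variable the representation reads
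\[
  \psi(b):=\sqrt b\;\Phi(\xi,0)=\int\frac{b}{b\sin^2(\vartheta/2)+\cos^2(\vartheta/2)}\,d\nu(\vartheta).
\]
Thus $\psi$ is nonnegative and concave on $(0,\infty)$. By the hypotheses and \eqref{eq:mid},
\[
  \psi(1)=g,\qquad\psi(\theta^2)\le R,\qquad\psi(R^2)=\kappa R.
\]
The ratio $\psi(b)/b$ is nonincreasing, so $\kappa/R\le g$ and $\kappa/R\le R/\theta^2$. These are the first two bounds. Comparing the slopes of $\psi$ on $[1,\theta^2]$ and $[\theta^2,R^2]$ gives
\[
  \frac{\kappa R-R}{R^2-\theta^2}\le\frac{R-g}{\theta^2-1},
\]
which is the third.\qed

\end{document}
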